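# The Capacity of Annotated Defeasible Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotated defeasible logic lets one theory combine several standards of proof. We determine what is gained by combining them. We consider propositional theories that turn evidence into a yes-or-no verdict, under Kunen's semantics or the well-founded semantics. Evidence consists of unprioritized defeasible assertions about atoms for which the theory has no facts or rules.

Ambiguity propagating annotations and fail-expressions give rise to *switches*, which are preordered by dependency. We call the number of chains in such a preorder its *capacity*, and show that this number classifies all dependency patterns, including recursive ones. A pattern can express a verdict exactly when its capacity exceeds the number of times that added conflicting evidence can turn the verdict from no to yes. Theories of one pattern translate at polynomial size into another exactly when the second has at least the same capacity. For each fixed $k\ge 2$, capacity $k+1$ is exponentially more succinct than capacity $k$, even on verdicts that one switch can express.

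**Keywords:** defeasible logic, proof standards, relative expressiveness, succinctness, monotone circuits

## 1 Introduction

A court that has heard evenly balanced evidence is in a different position from a court that has heard none. Consider this abridgement of an example of Governatori and Maher (2017), where $r_1>r_2$ and $r_3>r_4$.

$$
\begin{array}{ll}
r_1:\ \mathit{Responsible}\Rightarrow \mathit{Guilty} &\qquad r_3:\ \delta\,\neg\mathit{Guilty}\Rightarrow \mathit{Compensation}\\
r_2:\ \Rightarrow\neg \mathit{Guilty} &\qquad r_4:\ \Rightarrow\neg\mathit{Compensation}
\end{array}
$$

The annotation $\delta$ demands that innocence be proved with ambiguity propagation, which models proof beyond reasonable doubt. Compensation itself is decided with ambiguity blocking. With no evidence about responsibility, compensation is awarded. With evidence on both sides, it is refused.

Governatori and Maher observed that neither standard alone draws these conclusions from these rules, and they introduced annotated defeasible logic so that the two could be combined. That observation leaves open whether different rules could do the job under one standard. It also suggests a wider question. A legal procedure may make several findings beyond reasonable doubt. They may be independent, arranged in stages, or mutually recursive. What can each arrangement express, and when can one replace another without a large increase in the number of rules?

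We show that both answers depend on one integer, the number of chains in the dependency preorder of the findings. For instance, seven independent findings, three nested findings and three mutually recursive findings all give eight chains. These arrangements express the same verdicts, at polynomially related sizes. Six independent findings give seven chains. They express fewer verdicts, and need exponentially larger theories for some that they do express. Throughout, "exponential" means $2^{n^{\Omega(1)}}$, and the theories have no facts or rules for the atoms on which evidence is presented.

The main step is a normal form. It separates any annotated theory into as many monotone pieces as there are chains, at a cost polynomial in the size of the theory and the number of chains. It allows arbitrary recursion and undecided intermediate conclusions.

Section 2 recalls the logic, and Section 3 defines verdicts and capacity. Section 4 states the results under Kunen's semantics, and Section 5 extends them to well-founded failure. Earlier work is discussed in Section 6. Complete proofs are in the appendix.

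## 2 Annotated Defeasible Logic

A theory $D=(F,R,>)$ has finitely many facts and rules, and an acyclic superiority relation on the rules. A rule is strict, defeasible or a defeater. We write $|D|$ for the number of symbols in $D$ and ${\sim}q$ for the complement of the literal $q$. The rules with head $q$ form $R[q]$, and the strict and defeasible ones among them form $R_{sd}[q]$.

There are four proof tags (Billington et al. 2010). The tags $\partial,\partial^*$ are *blocking* and $\delta,\delta^*$ are *propagating*. Unstarred tags use team defeat, and starred tags use individual defeat. A body element has the form $t\,q$ or $\mathtt{fail}\ t\,q$, where $t$ is a proof tag or $\mathtt{free}$. Omitted annotations, including those in strict rules, are read as $\mathtt{free}$. With only free literals we recover the four logics $\mathbf{DL}(d)$.

We use the ground form of the meta-program of Governatori and Maher. The atoms $\mathrm{pr}_d(q)$ and $\mathrm{su}_d(q)$ say that $q$ is proved, and supported, under $d$. For body elements put

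$$
\mathrm{pr}_d[\mathtt{free}\ q]=\mathrm{pr}_d(q),\qquad \mathrm{pr}_d[d'\,q]=\mathrm{pr}_{d'}(q),\qquad \mathrm{pr}_d[\mathtt{fail}\ L]=\mathsf{not}\ \mathrm{pr}_d[L].
$$

Let $\mathrm{pr}_d[r]$ be the conjunction of these over the body of $r$, and define $\mathrm{su}_d[\cdot]$ in the same way. The atom $\mathrm{def}(q)$ is defined by the Horn clauses that correspond to the facts and strict rules. For $r\in R_{sd}[q]$ and $r'\in R[{\sim}q]$, the remaining clauses are:

$$
\begin{array}{ll}
\mathrm{pr}_d(q)\leftarrow \mathrm{def}(q)\\
\mathrm{pr}_d(q)\leftarrow \mathsf{not}\ \mathrm{def}({\sim}q),\ \mathrm{pr}_d[r],\ \mathsf{not}\ \mathrm{ov}_d(r)\\
\mathrm{ov}_d(r)\leftarrow \mathrm{pr}_d[r'],\ \mathsf{not}\ \mathrm{df}_d(r,r') & d\text{ blocking}\\
\mathrm{ov}_d(r)\leftarrow \mathrm{su}_d[r'],\ \mathsf{not}\ \mathrm{df}_d(r,r') & d\text{ propagating}\\
\mathrm{df}_d(r,r')\leftarrow \mathrm{pr}_d[r''] & d\text{ unstarred},\ r''\in R_{sd}[q],\ r''>r'\\
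\mathrm{df}_d(r,r')\leftarrow & d\text{ starred},\ r>r'\\
\mathrm{su}_d(q)\leftarrow \mathrm{def}(q)\\
\mathrm{su}_d(q)\leftarrow \mathrm{su}_d[r],\ \mathsf{not}\ \mathrm{bt}_d(r)\\
\mathrm{bt}_d(r)\leftarrow \mathrm{pr}_d[r'] & r'>r
\end{array}
$$

Here ov, df and bt abbreviate *overruled*, *defeated* and *beaten*.

A *statement* is an atom $a$ of this program or its negation $\mathsf{not}\ a$. The complement of a statement $L$ is $\bar L$. For any set $I$ of statements, consistent or not, let $\Psi(I)$ contain

- $a$, if some clause for $a$ has its body contained in $I$;
- $\mathsf{not}\ a$, if every clause for $a$ has a body member $L$ with $\bar L\in I$.

Since the program is finite, Kunen's (1987) semantics is the least fixed point $M$ of $\Psi$, which is consistent. We write $D\vdash +d\,q$ if $\mathrm{pr}_d(q)\in M$, and $D\vdash -d\,q$ if $\mathsf{not}\ \mathrm{pr}_d(q)\in M$.

## 3 Verdicts, Switches and Capacity

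Fix *evidence atoms* $e_1,\dots,e_n$. We assume throughout that they occur in $D$ only in rule bodies. Evidence about a proposition $p$ that has rules of its own can be supplied through a rule $e_i\Rightarrow p$.

A *case* is a set $A$ of evidence literals. The theory $D+A$ adds a rule $\Rightarrow\ell$ for each $\ell\in A$, with no new priorities. We describe $A$ by two bit vectors:

- $u_\ell=1$ if $\ell$ is *unopposed*, that is, $\ell\in A$ and ${\sim}\ell\notin A$;
- $x_i=1$ if $e_i$ is *contested*, that is, both $e_i$ and $\neg e_i$ are in $A$.

Write $A\preceq A'$ if $u=u'$ and $x\le x'$. Thus $A'$ adds conflicting evidence on matters about which $A$ was silent.

A *verdict* is a function $V$ from cases to $\{0,1\}$. The theory $D$ *expresses* $V$ if there are a literal $v$ and a proof tag $d$ such that $D+A\vdash+d\,v$ whenever $V(A)=1$, and $D+A\vdash-d\,v$ whenever $V(A)=0$. Other literals may remain undecided. The *reversal number* $\mathrm{rev}(V)$ is the greatest number of changes from $0$ to $1$ that $V$ makes along a $\preceq$-increasing sequence of cases.

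The *switches* of $D$ are the following atoms.

1. Each annotated literal $d\,q$ in $D$ with $d$ propagating contributes $\mathrm{pr}_d(q)$.
2. Each expression $\mathtt{fail}\ t\,q$ contributes $\mathrm{su}_d(q)$, and also $\mathrm{pr}_d(q)$ if $d$ is propagating. Here $d=t$ if $t$ is a proof tag, and $d$ ranges over all four tags if $t=\mathtt{free}$.

Without fail-expressions, the switches correspond to the distinct annotated literals $\delta\,q$ and $\delta^*q$. Blocking annotations are not counted and may be used without restriction.

A proposition $p$ *depends on* each proposition in the body of a rule for $p$ or $\neg p$. We close this relation reflexively and transitively. For switches $a,b$, put $a\sqsubseteq b$ if the proposition of $b$ depends on that of $a$.

A *pattern* is a finite preorder $\Pi$. A *chain* is a set of pairwise comparable elements, possibly empty. The *capacity* $\kappa(\Pi)$ is the number of chains, and $\kappa(D)$ is the capacity of the preorder of switches of $D$. The theory $D$ *fits* $\Pi$ if there is an injective order-preserving map from its switches into $\Pi$. In that case $\kappa(D)\le\kappa(\Pi)$.

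| Pattern | Capacity |
|---|---|
| no switches, as in each $\mathbf{DL}(d)$ | $1$ |
| $t$ independent switches | $t+1$ |
| $t$ nested or mutually recursive switches | $2^t$ |
| stages of $t_1,\dots,t_j$ independent switches, each above all earlier stages | $\prod_i(t_i+1)$ |
| disjoint union of $\Pi_1$ and $\Pi_2$ | $\kappa(\Pi_1)+\kappa(\Pi_2)-1$ |

## 4 Properties of Capacity

We compare patterns through a common normal form. A *positive circuit* has binary AND and OR gates, constants, and inputs $x_i$, $u_\ell$ and $\neg u_\ell$. Its outputs are monotone in $x$. We write $[\varphi]$ for the truth value of $\varphi$.

A *ladder of height $h$* is a positive circuit that computes

- the predicates $[\lambda\ge k]$ for some *level function* $\lambda(u,x)\in\{0,\dots,h-1\}$, and
- functions $f_0,\dots,f_{h-1}$.

Its size is its number of gates. It *represents* $V$ if $f_{\lambda(A)}(A)=1-V(A)$ for every case $A$. So, as long as the level stays fixed, added conflict can only turn the verdict from yes to no.

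All polynomials and implied constants below are absolute. In particular, they do not depend on the pattern.

**Theorem 1 (Normal Form).** *If $D$ expresses $V$, then $V$ is represented by a ladder of height $\kappa(D)$ and size polynomial in $|D|+n+\kappa(D)$.*

The proof cannot enumerate the truth values of all the switches, since there may be exponentially more of these than chains. Nor can it evaluate recursive switches in a fixed order, since the order in which they are decided varies with the case. Instead it attaches a monotone counter to each recursive component, and recovers the state of all components from the sum of the counters.

Conversely, every pattern can make use of all its chains.

**Theorem 2.** *Suppose $V$ is represented by a ladder of height $h$ and size $s$, and $\kappa(\Pi)\ge h$. Then $V$ is expressed by an acyclic theory without fail-expressions that fits $\Pi$ and has size $O(s+h+n)$.*

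These two results yield the classification.

**Theorem 3 (Classification Theorem).** *Let $\Pi$ be a pattern and $V$ a verdict.*

*(a) Some theory that fits $\Pi$ expresses $V$ if and only if $\mathrm{rev}(V)<\kappa(\Pi)$.*

*(b) If $D$ expresses $V$ and $\kappa(\Pi)\ge\min\{\kappa(D),\,n+1\}$, then $V$ is expressed by an acyclic theory without fail-expressions that fits $\Pi$ and has size polynomial in $|D|+n$.*

**Corollary 4.** *The theories that fit $\Pi$ can be translated, at polynomial size and preserving the verdict expressed, into theories that fit $\Pi'$ if and only if $\kappa(\Pi)\le\kappa(\Pi')$.*

In particular, annotated theories express every verdict. The least number of switches needed for $V$ is $\lceil\log_2(\mathrm{rev}(V)+1)\rceil$ if they may be nested, and $\mathrm{rev}(V)$ if they must be independent.

**Example 5.** In the theory of the introduction, take $\mathit{Responsible}$ as the evidence atom and $+\partial\,\neg\mathit{Compensation}$ as the verdict. The verdict is $0$ in the empty case and $1$ in the contested case, so its reversal number is $1$. Hence no unannotated theory over this evidence atom expresses it in any of the four logics. The single switch in the example is optimal.

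Part (a) might suggest that capacity beyond $\mathrm{rev}(V)+1$ is wasted. In fact each further chain can save exponentially many rules.

**Theorem 6 (Hierarchy Theorem).** *There are constants $c,\gamma>0$ and $m_0$ such that, for all $k\ge1$ and $m\ge m_0$, there are verdicts $V_0,V_1$ on $n=3km$ evidence atoms with these properties.*

*(a) If $D$ expresses $V_0$ or $V_1$ and $\kappa(D)\le k$, then $|D|+n\ge 2^{cm^\gamma}$.*

*(b) $\mathrm{rev}(V_1)\le1$, and $V_1$ has a theory of size $n^{O(1)}$ in every pattern of capacity at least $k+1$.*

*(c) $V_0$ is expressed by an unannotated theory in $\mathbf{DL}(\delta)$, and has a theory of size $n^{O(1)}$ in every pattern of capacity at least $n+1$.*

For fixed $k\ge2$, capacities $k$ and $k+1$ both express $V_1$, and the required sizes differ exponentially. For $k=1$, the verdict $V_0$ shows that annotations can save exponentially many rules even when one standard suffices. Finally, take $m=\lceil(\log k)^{2/\gamma}\rceil$ and let $k$ grow. Then $V_0$ is expressible with no annotations, but polynomial size requires capacity $n/(\log n)^{O(1)}$. By Theorem 3(b), this is within a polylogarithmic factor of the largest capacity that can ever be needed.

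## 5 Well-Founded Failure

A set $U$ of atoms is *unfounded* in $I$ if every clause with head in $U$ has either a body member $L$ with $\bar L\in I$, or a positive body atom in $U$. Let $\Psi(I)$ now contain $\mathsf{not}\ a$ whenever $a$ belongs to a set that is unfounded in $I$. The least fixed point of this operator is the well-founded model (Van Gelder et al. 1991).

**Theorem 7.** *All results of Section 4 hold under the well-founded semantics.*

The difficulty is that an unfounded set can pass through several standards of proof. The proof splits it into two parts that fail one after the other. The theories produced by Theorem 3(b) are acyclic, so the two semantics agree on them. Thus loop detection can also be eliminated at polynomial size with no increase in capacity. We make no claim about the stable, regular or L-stable semantics.

## 6 Related Work

Maher (2012, 2013) compared the four unannotated logics by simulation. They simulate one another when only facts are added, while blocking and propagating logics do not simulate one another when rules are added. Our cases are additions of rules of a very simple form. The results above quantify what is gained by combining the logics as Governatori and Maher (2017) proposed. Our division of the meta-program by polarity follows the signings of Kunen (1989), which were developed further by Maher (2022).

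The closest techniques come from circuits with few negations. Markov (1958) showed that a function with at most $r$ decreases along any increasing sequence, and with $r$ attained, needs exactly $\lceil\log_2(r+1)\rceil$ NOT gates. Fischer (1975) showed that $\lceil\log_2(n+1)\rceil$ always suffice at polynomial cost. Santha and Wilson (1993) and Sung and Tanaka (2004) studied bounded depth. Decompositions into monotone functions appear in Amano and Maruoka (2005) and Blais et al. (2015). Amireddy et al. (2023) determine the number of adaptive and of non-adaptive monotone queries that a function needs, and convert monotone decision trees to decision lists. Their two models correspond to nested and independent switches, and a ladder is a variant of their decision lists.

Theorems 1–3 go beyond these results by treating every dependency preorder, by controlling size in both directions, and by allowing recursion with undecided conclusions. We use the pseudo-complements of Berkowitz (1982) directly, and adapt the same idea to sums of counters. The link between three-valued evaluation and monotone circuits is central to Ikenmeyer et al. (2019).

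Following Jukna's (2004) multi-output bound, Kardeş (2026) and Sheshadri (2026) showed that single-output monotone functions in P can need $\log n-O(\log\log n)$ negations for polynomial size. Our $V_0$ is the complement of a disjunction of independent copies of a hard function, a construction that Sheshadri credits to Cruz. The proof of Theorem 6(a) is a version of that argument for ladders, and the bound for $V_0$ should be read as extending theirs to arbitrary patterns. Kardeş also proves an exponential bound for a non-monotone function whose decreases exhaust the available negations. By contrast, $V_1$ has at most one reversal and separates consecutive capacities, whether or not they are powers of two.

## 7 Conclusion

For the verdicts and semantics considered here, an arrangement of proof standards matters only through its number of chains. That number fixes which verdicts can be expressed and, up to a polynomial, how large the theories must be. A drafter can therefore exchange nested findings for independent ones at a known rate, and can remove recursion at polynomial cost. Giving up a single chain can cost exponentially many rules.

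## Appendix A: Proofs of Results

### A.1 Polarity in the meta-program

In $D+A$, an evidence literal $\ell\in\{e_i,\neg e_i\}$ is never definite. It is proved exactly when $u_\ell=1$, and supported exactly when $u_\ell\vee x_i=1$. We therefore replace the clauses concerning evidence by

$$
\mathrm{pr}_d(\ell)\leftarrow u_\ell,\qquad \mathrm{su}_d(\ell)\leftarrow u_\ell,\qquad \mathrm{su}_d(\ell)\leftarrow x_i .
$$

This gives one program $P$, of size polynomial in $|D|+n$, with *input atoms* $u_\ell,x_i$. The operator $\Psi$ draws conclusions only about non-input atoms. Let $\mathrm{cl}(E)$ be the least superset of $E$ closed under $\Psi$. At any input $(u,x)$, the model $M$ is the closure of the true statements about the input atoms.

Divide the atoms into three kinds.

- *Neutral:* $u_\ell$, def, and $\mathrm{pr}_d,\mathrm{ov}_d,\mathrm{df}_d$ for blocking $d$.
- *Cautious:* $\mathrm{pr}_d,\mathrm{df}_d$ for propagating $d$, and every $\mathrm{bt}_d$.
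- *Credulous:* $x_i$, $\mathrm{ov}_d$ for propagating $d$, and every $\mathrm{su}_d$.

No switch is neutral. Inspection of the clauses gives two properties.

**(S1)** If the head of a clause is neutral, then each body atom is neutral or a cautious switch.

**(S2)** If the head is not neutral, then each positive body atom is neutral or of the same kind as the head. Each negated body atom is neutral, of the opposite kind, or a switch.

The *rising* statements are the credulous atoms and the negations of cautious atoms. Their complements are *falling*. Statements about neutral atoms are neutral. For a set $E$ of statements about switches, define

$$
\mathrm{up}(E)=\mathrm{cl}(E\cup I_u\cup\{x_i: x_i=1\}),\qquad
\mathrm{down}(E)=\mathrm{cl}(E\cup I_u\cup\{\mathsf{not}\ x_i:x_i=0\}),
$$

where $I_u$ is the set of true statements about $u$.

A set of statements is *safe* if it contains the complement of no member of $M$. A safe set may be inconsistent on atoms that $M$ leaves undecided.

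**Lemma 8.**

*(i) If $E$ is safe, then so are $\mathrm{up}(E)$ and $\mathrm{down}(E)$.*

*(ii) Let $Q$ be a set of atoms that contains the body atoms of every clause with head in $Q$. Given $E^\uparrow$ and $E^\downarrow$, call a rising statement* recovered *if it is in $\mathrm{up}(E^\uparrow)$, a falling statement if it is in $\mathrm{down}(E^\downarrow)$, and a neutral statement if it is in both. Suppose every recovered statement of $M$ about a switch in $Q$ belongs to $E^\uparrow\cap E^\downarrow$. Then every statement of $M$ about $Q$ is recovered.*

*(iii) If a positive circuit computes all predicates $[L\in E]$, then polynomially many further gates compute all $[L\in\mathrm{up}(E)]$. The same holds for $[L\notin E]$ and $[L\notin\mathrm{down}(E)]$.*

*Proof.* (i) Unions of safe sets are safe, so it suffices to show that $\Psi(I)$ is safe when $I$ is. A conflict between $\Psi(I)$ and $M$ would give a clause whose body lies in one of $I,M$, while the complement of a body member lies in the other. This contradicts the safety of $I$.

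(ii) Use induction on the stages in which $M$ is generated. The input statements are recovered by definition. Suppose the statements about $Q$ generated so far are recovered. Those that are neutral or concern switches then belong to both closures.

Let $L$ be a new statement about $a\in Q$. If $L=a$, its premises are the members of a clause body. If $L=\mathsf{not}\ a$, they are complements of body members. By (S1) and (S2), each premise is neutral, concerns a switch, or has the same direction as $L$. When $L$ is neutral, only the first two possibilities occur. So the premises lie in each closure in which $L$ is required, and hence so does $L$.

(iii) Membership in $I\cup\Psi(I)$ is an AND–OR formula in the membership predicates of $I$. The closure is reached within $2|P|$ rounds. Thus cl has a monotone circuit of polynomial size, which proves the first claim. The second follows by De Morgan's laws, which turn the inputs $\neg x_i$ into $x_i$. ∎

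### A.2 Proof of Theorem 1

Let $X$ be a set of switches. At a given input, a *cover* of $X$ is a safe set of statements about $X$ that includes all statements of $M$ about $X$. The union and the intersection of a nonempty family of covers of $X$ are covers of $X$.

For a set $E$ of statements about $X$, put
$$E^*=\{L\text{ about }X:\bar L\notin E\}.$$
If $E$ is a cover, so is $E^*$.

We build one positive circuit. Call an input-dependent set *positive* if this circuit computes its membership predicates. Call an integer-valued function *positive* if the circuit computes its threshold predicates. If $E$ is positive, then the predicates $[L\notin E^*]$ are available too.

**Step 1: one recursive component.** Let $C$ be an equivalence class of $\sqsubseteq$, and let $X_C$ be the set of switches strictly below it. Let $E$ be a positive set of statements about $X_C$. We construct a positive function $\mu$ with $0\le\mu<2^{|C|}$, and positive sets $G_k$, such that

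> $G_\mu$ is a cover of $C$ at every input where $E$ is a cover of $X_C$.

For each consistent set $\rho$ of statements about $C$, we construct a positive function $\mu^\rho$ with $0\le\mu^\rho<2^{|C|-|\rho|}$, and positive sets $G^\rho_k$. They will have the displayed property at all inputs where $\rho$ is safe. The case $\rho=\emptyset$ is the one required. We use downward induction on $|\rho|$.

If $|\rho|=|C|$, take $\mu^\rho=0$ and $G^\rho_0=\rho$. A safe set that decides every atom of $C$ is a cover.

Otherwise let $h=2^{|C|-|\rho|-1}$, and write $\rho L$ for $\rho\cup\{L\}$. Among the statements about atoms of $C$ not decided by $\rho$, let

- $\mathcal R$ be the rising ones that lie in $\mathrm{up}(E\cup\rho)$;
- $\mathcal F$ be the falling ones that lie in $\mathrm{down}(E^*\cup\rho)$.

Define

$$
\mu^\rho=\begin{cases}
h+\max_{L\in\mathcal R}\mu^{\rho L}&\text{if }\mathcal R\ne\emptyset,\\
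\min_{L\in\mathcal F}\mu^{\rho L}&\text{if }\mathcal R=\emptyset\ne\mathcal F,\\
h-1&\text{if }\mathcal R=\mathcal F=\emptyset,
\end{cases}
$$

and, for $0\le k<h$,

$$
\begin{aligned}
G^\rho_{h+k}&=\bigcup\{G_k^{\rho L}:L\in\mathcal R,\ \mu^{\rho L}\ge k\},\\
G^\rho_k&=\rho^*\cap\bigcap\{G_k^{\rho L}:L\in\mathcal F,\ \mu^{\rho L}\le k\}.
\end{aligned}
$$

An empty intersection imposes no condition.

*Positivity.* Lemma 8(iii) supplies $[L\in\mathcal R]$ and $[L\notin\mathcal F]$. For $0\le k<h$ we have

$$
\begin{aligned}
{}[\mu^\rho\ge h+k]&=\bigvee_L\big([L\in\mathcal R]\wedge[\mu^{\rho L}\ge k]\big),\\
[\mu^\rho\ge k]&=[\mu^\rho\ge h]\vee\bigwedge_L\big([L\notin\mathcal F]\vee[\mu^{\rho L}\ge k]\big),\\
[J\in G^\rho_{h+k}]&=\bigvee_L\big([L\in\mathcal R]\wedge[\mu^{\rho L}\ge k]\wedge[J\in G_k^{\rho L}]\big),\\
[J\in G^\rho_k]&=[J\in\rho^*]\wedge\bigwedge_L\big([L\notin\mathcal F]\vee[\mu^{\rho L}\ge k+1]\vee[J\in G_k^{\rho L}]\big).
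\end{aligned}
$$

Here $[J\in\rho^*]$ is a constant, so all four expressions are positive.

*Correctness.* Suppose $E$ is a cover and $\rho$ is safe. By Lemma 8(i), $\rho L$ is safe for every $L\in\mathcal R\cup\mathcal F$. Also, $\rho^*$ includes all statements of $M$ about $C$.

If $\mathcal R\ne\emptyset$, then $G^\rho_{\mu^\rho}$ is the union, over those $L$ that attain the maximum, of sets that are covers by induction. If $\mathcal R=\emptyset\ne\mathcal F$, it is the intersection of $\rho^*$ with the covers for those $L$ that attain the minimum. In both cases it is a cover.

Suppose finally that $\mathcal R=\mathcal F=\emptyset$. Associate each non-input atom with the proposition of its literal, or of the head of its rule. Let $Q$ consist of the inputs and the atoms associated with propositions on which $C$ depends. Then $Q$ has the closure property in Lemma 8(ii), and its switches are $X_C\cup C$. Take $E^\uparrow=E\cup\rho$ and $E^\downarrow=E^*\cup\rho$.

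Statements of $M$ about $X_C$ belong to both sets. Let $L\in M\setminus\rho$ concern $C$. Since $\rho$ is safe, it does not decide the atom of $L$. Since $\mathcal R=\mathcal F=\emptyset$, the statement $L$ is not recovered. The hypothesis of Lemma 8(ii) therefore holds, and its conclusion shows that no such $L$ exists. Thus $\rho$ is a cover of $C$, and so is $G^\rho_{h-1}=\rho^*$.

**Step 2: adding the counters.** For each downward closed set $X$ of switches, we construct a positive function $\lambda_X$ with $0\le\lambda_X<\kappa(X)$, and positive sets $E_{X,m}$, such that $E_{X,\lambda_X}$ is always a cover of $X$. The function will have the form

$$
\lambda_X=\sum_{C\subseteq X}\beta_C,
$$

where $C$ ranges over equivalence classes and $\beta_C$ does not depend on $X$. For empty $X$, take $\lambda_X=0$ and $E_{X,0}=\emptyset$. We continue by induction on $|X|$.

For a class $C\subseteq X$, the construction is already available for $X_C$. For each $j<\kappa(X_C)$, apply Step 1 to $E_{X_C,j}$, obtaining $\mu_{C,j}$ and $G_{C,j,k}$. Put $w_C=2^{|C|}-1$ and

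$$
\beta_C=w_C\lambda_{X_C}+\mu_{C,\lambda_{X_C}}
=\max_{j\le\lambda_{X_C}}\,(w_Cj+\mu_{C,j}).
$$

The two expressions agree because $0\le\mu_{C,j}\le w_C$. The second shows that $\beta_C$ is positive.

Moreover, $\beta_C\le w_C\,\kappa(X_C)$. This bound counts the nonempty chains whose greatest elements lie in $C$: such a chain consists of a nonempty subset of $C$ and a chain in $X_C$. Summing over $C$ gives $\lambda_X\le\kappa(X)-1$. Sums of positive functions are positive, since
$$[\alpha+\beta\ge k]=\bigvee_i\big([\alpha\ge i]\wedge[\beta\ge k-i]\big).$$

For each $C\subseteq X$, write $\lambda_X=\lambda_{X_C}+\beta_C+\nu_C$, where $\nu_C$ is the sum of the remaining counters. Let $E_{X,m}$ be the union of the sets $G_{C,j,k}$ over all triples $(C,j,k)$ that satisfy

$$
\lambda_{X_C}\ge j,\qquad \beta_C\ge w_Cj+k,\qquad \nu_C\ge m-j-(w_Cj+k).
$$

This set is positive. At an input where $\lambda_X=m$, the left sides and the right sides have the same sum. The three inequalities therefore hold only as equalities. For each $C$ they select exactly $j=\lambda_{X_C}$ and $k=\mu_{C,j}$. For that $j$, the set $E_{X_C,j}$ is a cover of $X_C$, so $G_{C,j,k}$ is a cover of $C$. Hence $E_{X,m}$ is a cover of $X$.

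**Step 3: the verdict.** Let $K$ be the set of all switches, and let $D$ express $V$ through $d$ and $v$. Put $\lambda=\lambda_K$ and

$$
f_m=[\,\mathsf{not}\ \mathrm{pr}_d(v)\in\mathrm{up}(E_{K,m})\,].
$$

Consider a case of level $m$. If $V=1$, then $f_m=0$ by Lemma 8(i). If $V=0$, apply Lemma 8(ii) with $Q$ the set of all atoms and $E^\uparrow=E^\downarrow=E_{K,m}$. The statement $\mathsf{not}\ \mathrm{pr}_d(v)$ belongs to $M$ and is rising or neutral, so $f_m=1$. Thus the ladder represents $V$.

It remains to count gates. Write $\kappa=\kappa(D)$. There are fewer than $\kappa$ classes, and Step 2 is needed only for $K$ and the sets $X_C$. Step 1 is used at most $\kappa$ times for each class. Each use involves $3^{|C|}\le\kappa^2$ sets $\rho$, since $2^{|C|}\le\kappa$. All counters are less than $\kappa$. Each definition adds a number of gates polynomial in $|P|+\kappa$ and reuses the gates already built. The total is polynomial in $|P|+\kappa$. ∎

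### A.3 Proof of Theorem 2

Deleting an element of a pattern at most halves its capacity. We may therefore assume $h\le\kappa<2h$, where $\kappa=\kappa(\Pi)$. Ordering each equivalence class linearly leaves the chains unchanged, so we may also assume that $\Pi$ is a partial order. Pad the ladder with unused levels to height $\kappa$. Put $\theta_k=[\lambda\ge k]$, so that $\theta_0=1$ and $\theta_\kappa=0$.

**A circuit with one NOT gate for each element of $\Pi$.** Process the elements $p$ along a linear extension of $\Pi$, choosing finite sets $B_p\subset(0,1)$. The points of $\bigcup_{q<p}B_q$ cut $(0,1)$ into open intervals. Let $B_p$ contain one previously unused point from each interval. Then

$$
|B_p|=1+\sum_{q<p}|B_q|,
$$

which by induction is the number of chains with greatest element $p$. So there are $\kappa-1$ points in all. Rename them $1,\dots,\kappa-1$ in increasing order, and rename the endpoints $0$ and $\kappa$.

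For $b\in B_p$, let $b^-<b<b^+$ be the ends of the interval from which it was chosen. Suppose inductively that $\neg\theta_{b^-}$ and $\neg\theta_{b^+}$ have been computed using only NOT gates below $p$. The NOT gate of $p$ is applied to

$$
g_p=\bigvee_{b\in B_p}(\theta_b\wedge\neg\theta_{b^+}).
$$

If $b^-\le\lambda<b^+$, then $g_p=\theta_b$. Hence, for every $b\in B_p$,

$$
\neg\theta_b=\neg\theta_{b^-}\vee(\neg\theta_{b^+}\wedge\neg g_p).
$$

In this way $O(\kappa)$ further gates compute all $\neg\theta_b$, and then the output
$$\bigvee_{k<\kappa}(\theta_k\wedge\neg\theta_{k+1}\wedge f_k)=1-V.$$
The NOT gate of $q$ has a path to that of $p$ only if $q<p$.

**From the circuit to a theory.** For an annotated literal $L$, let $N(L)$ be a fresh proposition $q$ with the rules $\Rightarrow q$ and $L\Rightarrow\neg q$, the second being superior. All theories constructed here are acyclic, so their models are two-valued. The clauses of Section 2 give

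$$
\begin{gathered}
\mathrm{pr}_\partial(N(L))=\mathrm{su}_\partial(N(L))=\neg\mathrm{pr}_\partial[L],\\
\mathrm{pr}_\delta(N(L))=\neg\mathrm{su}_\delta[L],\qquad \mathrm{su}_\delta(N(L))=\neg\mathrm{pr}_\delta[L].
\end{gathered}
$$

In particular, $\mathrm{su}_\partial(N(N(L)))=\mathrm{pr}_\partial[L]$. Give each node $g$ of the circuit a fresh proposition $q_g$, with these rules.

| Node $g$ | Rules |
|---|---|
| $0$ | none |
| $1$ | $\Rightarrow q_g$ |
| $x_i$ | $e_i,\neg e_i\Rightarrow q_g$ |
| $\neg u_\ell$ | $N(\ell)\Rightarrow q_g$ |
| $u_\ell$ | $\partial\,N(N(\ell))\Rightarrow q_g$ |
| $a\wedge b$ | $q_a,q_b\Rightarrow q_g$ |
| $a\vee b$ | $q_a\Rightarrow q_g$ and $q_b\Rightarrow q_g$ |
| NOT gate applied to $a$ | $\partial\,N(N(\delta\,N(q_a)))\Rightarrow q_g$ |

There is no rule for $\neg q_g$, so none of these rules is beaten. Induction over the circuit, using the identities above, gives $\mathrm{su}_\delta(q_g)=g$. Therefore $\mathrm{pr}_\delta(N(q_{\mathrm{out}}))=V$.

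The only switches are the atoms $\mathrm{pr}_\delta(N(q_a))$ from the last row. They depend on one another as the NOT gates do, so the theory fits $\Pi$. Each node contributes a bounded number of symbols. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

(a) Suppose $D$ fits $\Pi$ and expresses $V$, and take the ladder of Theorem 1. Along an increasing sequence of cases, $\lambda$ never decreases. Each $f_k$ is monotone, so a change of $V$ from $0$ to $1$ forces a strict increase in $\lambda$. Hence $\mathrm{rev}(V)<\kappa(D)\le\kappa(\Pi)$.

Conversely, let $\lambda(A)$ be the greatest number of such changes along a sequence that ends at $A$. Let $f_k(A)=1$ if some $A'\preceq A$ has $\lambda(A')=k$ and $V(A')=0$.

The predicates $f_k$ and $[\lambda\ge k]$ define $\preceq$-upward closed sets. Any such set has a positive circuit: take the disjunction, over its members $(u',x')$, of $[u=u']\wedge\bigwedge_{i:x'_i=1}x_i$.

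Suppose $\lambda(A)=k$. If $V(A)=0$, then $f_k(A)=1$. If $V(A)=1$, then $f_k(A)=0$, because a witness $A'$ would give $\lambda(A)>k$. So we have a ladder of height $\mathrm{rev}(V)+1$, and Theorem 2 applies.

(b) If $\kappa(D)\le n+1$, combine Theorems 1 and 2. Otherwise $\kappa(\Pi)\ge n+1$, and we use Berkowitz's construction. Given a Boolean circuit on $(u,x)$ and an integer $k$, push negations to the inputs and replace each $\neg x_i$ by $[\sum_{j\ne i}x_j\ge k]$. The result is a positive circuit of polynomially larger size. It agrees with the original wherever $|x|=k$, with $|x|$ the number of ones in $x$. We call it the *$k$-slice* of the circuit.

The circuit for cl in Lemma 8(iii) gives a Boolean circuit for $1-V$ of size polynomial in $|D|+n$. Let $f_k$ be its $k$-slice, and let $\lambda=|x|$. This is a ladder of height $n+1$ and polynomial size. Apply Theorem 2. ∎

The "if" direction of Corollary 4 follows from (b). For the converse, suppose $\kappa(\Pi)>\kappa(\Pi')=k$. On $2k$ evidence atoms, the verdict $|x|\bmod 2$ has reversal number $k$. By (a), it is expressible in $\Pi$ but not in $\Pi'$. ∎

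### A.5 Proof of Theorem 6

We use the following theorem of Tardos (1988). There are $\gamma>0$ and a polynomial-time computable family of monotone functions $g_m:\{0,1\}^m\to\{0,1\}$ such that, for all large $m$, every monotone circuit for $g_m$ has at least $2^{m^\gamma}$ gates. Write $g=g_m$. Since $g$ is not constant, $g(0^m)=0$.

Split $x$ into $k$ blocks of length $3m$. For $z\in\{0,1\}^m$ with bitwise complement $\bar z$, define the blocks

$$
\mathrm{lo}(z)=(z,\bar z,0^m)\ \le\ \mathrm{mid}(z)=(z,1^m,0^m)\ \le\ \mathrm{hi}(z)=(z,1^m,\bar z).
$$

The first has weight $m$ and the last has weight $2m$. For $0\le j<k$, let $W_j$ consist of the vectors

$$
\mathrm{hi}(y_1)\cdots\mathrm{hi}(y_j)\ \mathrm{lo}(z)\ 0\cdots0
\qquad\text{with }g(y_1)=\dots=g(y_j)=0,\quad g(z)=1.
$$

They have weight $(2j+1)m$. Put $W=\bigcup_jW_j$. Both verdicts ignore $u$:

- $V_1=0$ exactly when $x\in W$;
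- $V_0=0$ exactly when $g$ accepts the first $m$ bits of some block.

**(a)** Both verdicts are $0$ on $W$. Both are $1$ on every vector $\mathrm{hi}(y_1)\cdots\mathrm{hi}(y_j)\,0\cdots0$ with all $g(y_i)=0$. For $V_1$ this holds because the weight is an even multiple of $m$.

Suppose that one of them has a ladder of height at most $k$ and size $s$, where $s+1<2^{m^\gamma}$. Set $u=0$, so that every $x$ describes a case. For $j=0,\dots,k$ we find a prefix $\pi_j=\mathrm{hi}(y_1)\cdots\mathrm{hi}(y_j)$ with all $g(y_i)=0$ and $\lambda(\pi_j0\cdots0)\ge j$. For $j=k$ this is a contradiction.

The empty prefix serves as $\pi_0$. Given $\pi_j$ with $j<k$, let $l=\lambda(\pi_j0\cdots0)\ge j$. Define $\varphi(z)$ to be the value of $[\lambda\ge l+1]\vee f_l$ at $\pi_j\,\mathrm{mid}(z)\,0\cdots0$. Then $\varphi$ has a monotone circuit with at most $s+1$ gates, so $\varphi\ne g$.

Suppose $g(z)=1$. The vector $\pi_j\,\mathrm{lo}(z)\,0\cdots0$ lies in $W$ and has level at least $l$. Either its level exceeds $l$, or $f_l=1$ there. In both cases monotonicity gives $\varphi(z)=1$. Thus $\varphi\ge g$, and some $y$ has $g(y)=0$ and $\varphi(y)=1$.

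Put $\pi_{j+1}=\pi_j\,\mathrm{hi}(y)$. By monotonicity, $[\lambda\ge l+1]\vee f_l$ holds at $\pi_{j+1}0\cdots0$, and the level there is at least $l$. The verdict there is $1$, so the level cannot equal $l$. It is therefore at least $j+1$, as required.

So every such ladder has $s+1\ge2^{m^\gamma}$. Since $k\le n$, Theorem 1 turns a theory of capacity at most $k$ into such a ladder of size $(|D|+n)^{O(1)}$. This proves (a).

**(b)** The set $W$ is an antichain. Members of one $W_j$ have equal weight. If $j<j'$, a member of $W_{j'}$ is too heavy to lie below a member of $W_j$. The opposite comparison would require $\mathrm{lo}(z)\le\mathrm{hi}(y)$ in block $j+1$, and hence $z\le y$. This is impossible when $g(z)=1$ and $g(y)=0$. An increasing sequence therefore leaves $W$ at most once, so $\mathrm{rev}(V_1)\le1$.

Let $\lambda$ be the number of $j\in\{0,\dots,k-1\}$ with $|x|>(2j+1)m$. On level $j<k$ we have $|x|\le(2j+1)m$, and all members of $W$ on that level have exactly that weight. Let $f_j$ be the conjunction of $[\,|x|\ge(2j+1)m\,]$ with the $(2j+1)m$-slice of a polynomial-size circuit for $W$. Let $f_k=0$. This ladder represents $V_1$, and has height $k+1$ and polynomial size. Apply Theorem 2.

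**(c)** The function $1-V_0$ is monotone in $x$ and independent of $u$. Applying the table in A.3 to a monotone circuit for it gives an unannotated theory that expresses $V_0$ under $\delta$. The function also has a Boolean circuit of polynomial size. Its slices form a ladder of height $n+1$, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 7

The theories of A.3 are acyclic, so the two semantics agree on them. Elsewhere the semantics was used only through Lemma 8. We prove that lemma for the operator of Section 5. Unfounded sets contain no input atoms.

(i) Let $I$ be safe. If $\mathsf{not}\ a\in M$, then every clause for $a$ has a body member that is false in $M$. No such body is contained in $I$, so $a\notin\Psi(I)$.

Now let $U$ be unfounded in $I$, and suppose it contains an atom true in $M$. Choose such an atom generated at the earliest stage, together with a clause that generates it. The body of that clause lies in $M$, so by safety no member has its complement in $I$. Its positive atoms were generated earlier, so none is in $U$. This contradicts unfoundedness.

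(ii) The induction step for true atoms is unchanged. Let $U$ be unfounded at the current stage. Since $U\cap Q$ is also unfounded, we may assume $U\subseteq Q$. As before, if a clause for $a\in U$ has a false body member at this stage, then the complement of that member lies in each closure in which $\mathsf{not}\ a$ is required. It remains to consider the clauses that have a positive body atom in $U$.

Let $U_0$ consist of the neutral and cautious atoms of $U$. By (S1) and (S2), the positive body atoms of their clauses are neutral or cautious. So $U_0$ is unfounded in $\mathrm{up}(E^\uparrow)$, and that closure contains the negations of all its atoms. If $a\in U_0$ is a switch, then $\mathsf{not}\ a$ is a recovered statement of $M$. By hypothesis it belongs to $E^\downarrow$.

Let $U_1$ consist of the neutral and credulous atoms of $U$. Consider a clause with head in $U_1$ and a positive body atom in $U$. That atom either lies in $U_1$ or is a cautious switch in $U_0$. In the second case its negation lies in $E^\downarrow$. So $U_1$ is unfounded in $\mathrm{down}(E^\downarrow)$. Hence $\mathsf{not}\ a$ is recovered for every $a\in U$.

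(iii) The greatest unfounded set is obtained from the set of all non-input atoms by at most $|P|$ rounds of deletion. The condition for surviving a round is an AND–OR formula in membership in $I$ and survival in the previous round. So $\Psi$, and hence cl, again has a monotone circuit of polynomial size. ∎
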